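\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\degen}{degen}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{\Large On Subset Sums and the Extremal Properties\\ of the Edge-Degeneracy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Wilburne, Petrovi\'c and Rinaldo determined where the edge-degeneracy random graph model concentrates when its parameter diverges along a ray. We give a short, self-contained proof of their theorem by writing the sufficient statistic as a sum over an arbitrary subset of $\{1,\dots,n-1\}$. A single argument covers every direction and every $n\ge2$, with an explicit error bound.
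\end{abstract}

\section{Introduction}

An exponential random graph model, or ERGM, weights each network according to a few chosen statistics. When its parameters are large, the model may put nearly all of its mass on very special graphs, such as the empty or the complete one. This is known as \emph{statistical degeneracy} \cite{Handcock}, and anyone fitting the model needs to know which parameters cause it. The connection with the normal fan of the model polytope is developed in \cite{RFZ}. For models based on subgraph counts, extremal behavior is studied in \cite{CD} and \cite{YRF}; see also \cite{MY} and \cite{DeMuse}.

Kim, Wilburne, Petrovi\'c and Rinaldo \cite{KWPR} introduced the ERGM whose statistics are the edge count and the graph degeneracy. Their main result, \cite[Theorem 5.1]{KWPR}, divides the directions in the parameter plane into four cones. Two of these lead to the empty and the complete graph. In the other two, the statistic concentrates near a point that moves with the direction. The argument in \cite{KWPR}, which is the only earlier one we know of, first finds the vertices and the normal fan of the model polytope, using an edge bound from \cite{Karwa}, and then finds the limit of these polytopes. It concludes, in a sketch for one of the cones, by applying results on limits of exponential families from \cite{RFZ} and \cite{YRF}, separately for directions that expose an edge and those that expose a vertex.

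In this article we derive the theorem from one observation: the edge-degeneracy pairs of graphs on $n$ vertices are exactly the pairs (sum, size) of subsets of $\{1,\dots,n-1\}$. A linear function of the statistic is therefore a sum whose terms may be kept or dropped freely, and it is maximized by keeping the positive ones. The resulting statistic is a Riemann sum for the limit point. The proof uses no outside results, and its classical ingredients are credited where they appear.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:geometry} proves the observation, and Section~\ref{sec:fan} lists the cones and the limit points. The theorem is proved in Section~\ref{sec:extremal}, and Section~\ref{sec:discussion} compares the two arguments.

\section{The edge-degeneracy model}\label{sec:model}

Throughout, $n\ge2$, the set of labeled simple graphs on $n$ vertices is $\mathcal G_n$, and $E(G)$ counts the edges of $G$. We write $[n-1]=\{1,\dots,n-1\}$ and use $\|\cdot\|$ for the Euclidean norm.

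\begin{definition}
The \emph{graph degeneracy} $\degen(G)$ is the largest minimum degree of a subgraph of $G$ with at least one vertex. In the language of cores, it is the largest $k$ such that $G$ has a non-empty $k$-core.
\end{definition}

The \emph{edge-degeneracy} (ED) model has sufficient statistic
\[
t(G)=\left(\frac{E(G)}{\binom n2},\ \frac{\degen(G)}{n-1}\right),
\]
and for $\theta\in\mathbb R^2$ it gives $G\in\mathcal G_n$ the probability
\[
P_{n,\theta}(G)=\frac{e^{\langle\theta,t(G)\rangle}}{\sum_{H\in\mathcal G_n}e^{\langle\theta,t(H)\rangle}}.
\]

\section{Geometry of the realizable statistics}\label{sec:geometry}

\subsection*{The case $n=4$.}

The pairs $(E(G),\degen(G))$ that occur on four vertices are
\[
(0,0),\ (1,1),\ (2,1),\ (3,1),\ (3,2),\ (4,2),\ (5,2),\ (6,3).
\]
These are the eight subset sums of the vectors $(1,1)$, $(2,1)$ and $(3,1)$.

\subsection*{The case of general $n$.}

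\begin{proposition}\label{prop:subsets}
For every $n\ge2$,
\[
\big\{(E(G),\degen(G)) : G\in\mathcal G_n\big\}
=\Big\{\sum_{j\in S}(j,1) : S\subseteq[n-1]\Big\}.
\]
\end{proposition}

\begin{proof}
Given $S$, take the vertices $0,1,\dots,n-1$ and join each $j\in S$ to all smaller vertices. This graph has $\sum_{j\in S}j$ edges. Its degeneracy is $|S|$, because $S\cup\{0\}$ is a clique, while the smallest vertex of any subgraph has all of its neighbors in that subgraph inside $S$.

Conversely, let $G$ have degeneracy $k$. Repeatedly delete a vertex of minimum degree, and let $\delta_1,\dots,\delta_n$ be the degrees at the times of deletion, so that $\sum_i\delta_i=E(G)$. Each $\delta_i$ is the minimum degree of a subgraph, so $\delta_i\le k$. Equality holds at the first vertex deleted from a fixed subgraph of minimum degree $k$. Since $\delta_{i+1}\ge\delta_i-1$ and $\delta_n=0$, the sequence takes every value $k,k-1,\dots,0$. Hence the numbers $s_m=|\{i:\delta_i\ge m\}|$ satisfy
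\[
n=s_0>s_1>\dots>s_k\ge1.
\]
Thus $S=\{s_1,\dots,s_k\}$ is a $k$-element subset of $[n-1]$. Its sum is $E(G)$, since the index $i$ is counted in exactly $\delta_i$ of $s_1,\dots,s_k$.
\end{proof}

The graphs in the first paragraph are the threshold graphs of \cite{CH}, whose correspondence with partitions into distinct parts is well known; see \cite{MR}. The deletion procedure is that of \cite{MB}, and $(s_1,\dots,s_k)$ is the conjugate of the partition formed by the $\delta_i$. The set of realizable pairs is itself not new: \cite[Propositions 3.1 and 3.2]{KWPR} describe it by two bounds on the edge count, of which the upper one goes back to \cite{LW}. What shortens the proof below is its description by subsets.

Put $v(u)=(2u,1)$. After normalization, Proposition~\ref{prop:subsets} says that the values of $t$ on $\mathcal G_n$ are exactly the vectors
\begin{equation}\label{eq:sum}
\frac1{n-1}\sum_{j\in S}v(j/n),\qquad S\subseteq[n-1].
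\end{equation}

\section{The limit points and their normal cones}\label{sec:fan}

For a direction $d=(d_1,d_2)\ne0$, define
\begin{equation}\label{eq:alpha}
h_d(u)=\langle d,v(u)\rangle,\qquad
I_d=\{u\in(0,1):h_d(u)>0\},\qquad
\alpha(d)=\int_{I_d}v(u)\,\mathrm du.
\end{equation}
The function $h_d(u)=2d_1u+d_2$ is affine and has at most one zero. The four closed cones of \cite{KWPR} are the four sign patterns of its values at $0$ and $1$:
\begin{align*}
C_\emptyset&=\cone\{(1,-2),(-1,0)\}=\{d:h_d(0)\le0,\ h_d(1)\le0\},\\
C_{\mathrm{complete}}&=\cone\{(1,0),(-1,2)\}=\{d:h_d(0)\ge0,\ h_d(1)\ge0\},\\
C_U&=\cone\{(-1,0),(-1,2)\}=\{d:h_d(0)\ge0,\ h_d(1)\le0\},\\
C_L&=\cone\{(1,0),(1,-2)\}=\{d:h_d(0)\le0,\ h_d(1)\ge0\}.
\end{align*}
Indeed, the linear map $d\mapsto(h_d(0),h_d(1))$ sends $\pm(-1,2)$ to $\pm(2,0)$ and $\pm(1,0)$ to $\pm(0,2)$. Evaluating the integral gives the following table, where $\lambda>0$ and $0<c<1$.
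\[
\begin{array}{l|c|c}
\text{direction } d\neq0 & I_d & \alpha(d)\\ \hline
d\in C_\emptyset & \emptyset & (0,0)\\
d\in C_{\mathrm{complete}} & (0,1) & (1,1)\\
d=\lambda(-1,2c)\in\mathrm{int}(C_U) & (0,c) & (c^2,\,c)\\
d=\lambda(1,-2c)\in\mathrm{int}(C_L) & (c,1) & (1-c^2,\,1-c)
\end{array}
\]
In the last two rows, $\alpha(d)$ lies on the curve $y=\sqrt x$ or $y=1-\sqrt{1-x}$, respectively. The tangent there is parallel to $v(c)$ and hence perpendicular to $d$. So in all four cases $\alpha(d)$ is the point of the same name specified in \cite[Section 5]{KWPR}.

\begin{remark}
The point $\alpha(d)$ is also described in \cite{KWPR} as the point at which $d$ is an outer normal to $\mathcal P$, the closure of the set of values of $t$ over all $n$. The proof of Theorem~\ref{thm:main} does not use this description, but we verify it for completeness.

The sums of the $k$-element subsets of $[n-1]$ are all the integers from $\binom{k+1}2$ to $kn-\binom{k+1}2$, because in any such subset, except the one made of the $k$ largest numbers, some element can be raised by one. Divided by $\binom n2$, these bounds become $y^2+y(1-y)/n$ and $2y-y^2-y(1-y)/n$, where $y=k/(n-1)$. Letting $n$ vary gives, as in \cite[Lemma 4.1]{KWPR},
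\[
\mathcal P=\{(x,y): 0\le y\le1,\ y^2\le x\le 2y-y^2\},
\]
which contains $\alpha(d)$ by the table. For $(x,y)\in\mathcal P$, let $J=(0,y)$ if $d_1\le0$ and $J=(1-y,1)$ otherwise. Then
\[
\langle d,(x,y)\rangle\le\int_Jh_d\le\int_{I_d}h_d=\langle d,\alpha(d)\rangle.
\]
So $\alpha(d)$ maximizes $\langle d,\cdot\rangle$ on $\mathcal P$. It is the only maximizer, since $\mathcal P$ is convex and has no segment in its boundary.
\end{remark}

\section{Extremal properties of the ED model}\label{sec:extremal}

We now fix $\beta$ and $d$ and let the parameter $\beta+rd$ diverge.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\beta,d\in\mathbb R^2$ with $d\ne0$, and let $\epsilon\in(0,1)$. For all sufficiently large $r$, a graph $G$ drawn from $P_{n,\beta+rd}$ has the following properties with probability at least $1-\epsilon$.
\begin{itemize}
\item If $d\in C_\emptyset$, then $G$ is the empty graph.
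\item If $d\in C_{\mathrm{complete}}$, then $G$ is the complete graph.
\item Whatever the direction $d$, we have $\|t(G)-\alpha(d)\|<5/(n-1)$.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks.} This contains all four cases of \cite[Theorem 5.1]{KWPR}. The first two items give the cases $d\in\mathrm{int}(C_\emptyset)$ and $d\in\mathrm{int}(C_{\mathrm{complete}})$. The cases $d\in\mathrm{int}(C_L)$ and $d\in\mathrm{int}(C_U)$ ask that $t(G)$ be within a given $\eta>0$ of $\alpha(d)$ for all large $n$, and the third item gives this for $n\ge1+5/\eta$. Boundary directions and small $n$, which \cite{KWPR} mentions as possible extensions, are included. Multiplying the exponent of the model by a positive factor such as $\binom n2$ only rescales $\beta$ and $r$, so the theorem also holds with that convention.

\begin{proof}
Call a graph \emph{optimal} if it maximizes $\langle d,t(\cdot)\rangle$ over $\mathcal G_n$. If $G$ is optimal and $H$ is not, then
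\[
P_{n,\beta+rd}(H)\le\frac{P_{n,\beta+rd}(H)}{P_{n,\beta+rd}(G)}
=e^{\langle\beta,\,t(H)-t(G)\rangle}\,e^{-r\langle d,\,t(G)-t(H)\rangle}\longrightarrow0
\qquad(r\to\infty).
\]
As $\mathcal G_n$ is finite, it suffices to show that every optimal graph $G$ has the three properties.

Write $t(G)$ in the form \eqref{eq:sum}. Every subset of $[n-1]$ comes from a graph, so $S$ maximizes $\sum_{j\in S}h_d(j/n)$ among all subsets. Therefore
\begin{equation}\label{eq:signs}
j\in S\ \text{ if }\ h_d(j/n)>0,\qquad j\notin S\ \text{ if }\ h_d(j/n)<0.
\end{equation}
If $d\in C_\emptyset$, then $h_d<0$ on $(0,1)$, so $S=\emptyset$ and $E(G)=0$. If $d\in C_{\mathrm{complete}}$, then $h_d>0$ on $(0,1)$, so $S=[n-1]$ and $E(G)=\binom n2$.

For any $d$, the rule \eqref{eq:signs} lets us compare the sum \eqref{eq:sum} with the integral \eqref{eq:alpha} term by term. The open interval $J_j=\big(\frac{j-1}{n-1},\frac j{n-1}\big)$ contains $j/n$, and
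\[
t(G)-\alpha(d)=\sum_{j=1}^{n-1}\int_{J_j}\Big(\mathbf 1_S(j)\,v(j/n)-\mathbf 1_{I_d}(u)\,v(u)\Big)\,\mathrm du.
\]
If $h_d$ has no zero in $J_j$, the two indicators agree throughout $J_j$ by \eqref{eq:signs}, so the integrand has norm at most $2/(n-1)$. At most one $J_j$ contains a zero. There the integrand is a difference of two points of $[0,2]\times[0,1]$, so its norm is at most $\sqrt5$. Each interval has length $1/(n-1)$, and hence
\[
\|t(G)-\alpha(d)\|\le\frac{2+\sqrt5}{n-1}<\frac5{n-1}.\qedhere
\]
\end{proof}

In statistical terms, the model collapses to the empty or the complete graph when $h_d$ keeps one sign on $(0,1)$. When $h_d$ changes sign, the normalized graph degeneracy settles near the length of the interval on which $h_d$ is positive. The order $1/n$ is the best possible for a bound uniform in $d$: if $d=(-1,2c)$ with $c=1/(2(n-1))$, then every $G\in\mathcal G_n$ has $\|t(G)-\alpha(d)\|\ge c$, by comparing second coordinates.

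\section{Discussion}\label{sec:discussion}

The first step of our proof, that the mass moves to the optimal graphs, is the standard Laplace argument on a finite set. In \cite{KWPR} the same role is played by the more general results of \cite{RFZ} and \cite{YRF}. The main saving lies in locating the optimal graphs.

By Proposition~\ref{prop:subsets}, the unnormalized model polytope is the sum of the segments from the origin to $(j,1)$ for $j\in[n-1]$. It is thus a zonotope, and \eqref{eq:signs} is the usual rule for maximizing a linear function on a zonotope \cite[Section 7.3]{Ziegler}. This one rule replaces the determination of the vertices, the rotational symmetry and the normal fan of each polytope. A Riemann sum replaces the passage from convergence of the polytopes to convergence of their exposed faces. The upper and lower boundaries are treated together. Directions that expose an edge need no separate argument either, since they are just those for which one term $h_d(j/n)$ vanishes.

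As in \cite{KWPR}, the threshold for $r$ depends on $n$, $\beta$, $d$ and $\epsilon$. The theorem makes no assertion about a fixed parameter as $n\to\infty$.

\end{document}
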